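# Real Business Cycle Models That No Explicit Isomorphism Can Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The business cycle model of Long and Plosser has a closed-form solution, and explicit isomorphisms carry that solution to other dynamic programs. We show that two standard stochastic variants cannot be reached in this way, because their value functions are not differentially algebraic. The first has any number of sectors, positive input shares, full depreciation, Epstein–Zin preferences, and finite-state shocks to productivity and time preference. When its elasticities are rational, it has no closed form if the elasticity of intertemporal substitution (EIS) is below one, or if the EIS is above one and labor shares are equal. With EIS below one, durable goods are allowed under a nonresonance condition. The second is the one-sector real business cycle model with unit EIS, labor supply, finite-state shocks, and additive or risk-sensitive preferences. If the transition matrix is invertible and the reciprocal of the capital share is not an algebraic integer, it has a closed form if and only if depreciation is complete.

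## 1. Introduction

Stochastic growth models are among the main applications of dynamic programming in economics (see, e.g., Brock and Mirman 1972; King, Plosser and Rebelo 1988; Stokey and Lucas 1989). A few can be solved by hand. The leading example is the multisector economy of Long and Plosser (1983), which combines logarithmic utility, Cobb–Douglas production and full depreciation. Quantitative work usually drops at least one of these assumptions, by making capital durable or by adopting the preferences of Epstein and Zin (1989). The resulting models are routinely said to have no closed-form solution. The usual evidence is that nobody has found one.

Stachurski and Zhang (2026) give a reason to take the question seriously. They show that dynamic programs with very different Bellman equations can be isomorphic, in which case a solution of one yields a solution of the other. They also obtain large numerical gains in the Long–Plosser model from an isomorphism that straightens its known value function. One would like to know whether a better chosen isomorphism could solve the models that are used in practice.

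In this paper we prove that, for two standard families, no explicit isomorphism can. We use an invariant: the property of being differentially algebraic. Every finite formula built from elementary functions, ordinary integrals in one variable and implicit equations has this property, and explicit changes of the state and of the utility scale preserve it.

Our first theorem concerns the Long–Plosser economy with Epstein–Zin preferences. It allows any number of sectors, any degree of risk aversion, and any finite Markov chain for productivity and time preference. For positive rational shares and a rational EIS below one, the value function is not differentially algebraic. The same holds for a rational EIS above one if labor shares are equal. With EIS below one, goods can be durable, subject to a nonresonance condition.

Our second theorem keeps the EIS at one and makes capital durable. It covers the textbook one-sector real business cycle model with labor supply, and its risk-sensitive version. We assume that productivity follows a finite chain with an invertible transition matrix and that $1/\alpha$ is not an algebraic integer, where $\alpha$ is the capital share. (This admits $\alpha=0.36$ but not $\alpha=1/3$.) A closed form then exists exactly when depreciation is complete.

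The difficulty is that, with shocks, the Euler equation is not a finite-dimensional dynamical system. It ties together values of the unknown function at several points, and the points depend on that function. We therefore work near the boundary of the state space. When the EIS differs from one, each future period contributes its own power of the current stock, and the exponents accumulate. When the EIS equals one, the obstruction is hidden behind a slowly decaying term that cannot be computed. We show that this term is a convergent series, remove it, and find exponents that generate an infinitely generated group. Neither pattern is compatible with an algebraic differential equation.

This paper complements the literature on exact solutions. Other solvable cases arise when the technology or the law of depreciation is changed (Hercowitz and Sampson 1991; Benhabib and Rustichini 1994). Xie (2002) characterizes utility and production pairs with explicit dynamics in continuous time, and Roulleau-Pasdeloup (2026) develops closed-form approximations. Changes of variables are used to improve accuracy in Fernández-Villaverde and Rubio-Ramírez (2006). For a recent impossibility result in stochastic control, on Witsenhausen's problem, see arXiv:2612.45026.

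Our work also connects to the theory of differential transcendence that began with Hölder (1887) and is surveyed by Rubel (1989). That theory treats conjugacies of rational maps (Ritt 1926; Becker and Bergweiler 1995; Di Vizio and Fernandes 2021) and linear difference equations (Adamczewski, Dreyfus and Hardouin 2021), where the underlying map is known in advance. The two tests that we apply to exponents go back to Ostrowski (1920) and Grigoriev and Singer (1991). Our contribution is to bring stochastic Bellman equations within their reach. We know of no earlier results of this kind for growth models with uncertainty or with several sectors.

Section 2 defines closed forms and explicit isomorphisms. Section 3 describes the models and Section 4 states the results. Section 5 gives applications and Section 6 concludes. Proofs are in the appendix.

## 2. Preliminaries

A real analytic function $g$ on a connected open subset of $\mathbb R^m$ is called *differentially algebraic* (DA) if the field generated over $\mathbb R$ by $g$ and all of its partial derivatives has finite transcendence degree. When $m=1$, this says that
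$$P(g,g',\dots,g^{(r)})=0$$
for some nonzero polynomial $P$ with constant coefficients.

The DA functions are closed under arithmetic, differentiation and composition. For composition, apply the chain rule and note that substitution cannot raise transcendence degree. For the same reason, functions defined through the implicit function theorem by DA equations are DA.

**Example 2.1.** Exponentials, logarithms and real powers are DA. So are the Lambert, Bessel, elliptic and hypergeometric functions, the antiderivative of any DA function of one variable, and any finite neural network with tanh or softplus activations. The gamma function is not (Hölder 1887), and infinite series of DA functions need not be.

Let $\mathsf Z$ be a finite set. We say that $v(y,z)$ has a *closed form* if $v(\cdot,z)$ is DA for every $z\in\mathsf Z$.

Sargent and Stachurski (2025) represent a dynamic program as a family of policy operators on a partially ordered set. Stachurski and Zhang (2026) call two programs *isomorphic* when an order isomorphism $F$ conjugates their policy operators. Under their stability conditions, $F$ sends one value function to the other (their Theorem 5.1). We call a transformation $F$ *explicit* if
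$$(F\hat v)(y,z)=\Phi_z\big(y,\hat v(\varphi_z(y),z)\big), \tag{1}$$
where $\Phi_z$ and the components of $\varphi_z$ are DA.

**Example 2.2.** The maps $v\mapsto v^\gamma$, $v\mapsto\ln v$ and $v\mapsto e^{mv+b}$ used by Stachurski and Zhang are explicit, as are their inverses. Definition (1) also admits changes of the state and state-dependent changes of the utility scale.

Closure under composition gives the invariant that we need.

**Lemma 2.1.** *If $F$ is explicit and $\hat v$ has a closed form, then so does $F\hat v$.*

## 3. Business Cycle Models

Throughout, $Q$ is a stochastic matrix on $\mathsf Z$. For risk aversion $\gamma>0$ and positive $g$ on $\mathsf Z$, let
$$R_zg=\Big(\sum_{z'}Q(z,z')g(z')^{1-\gamma}\Big)^{1/(1-\gamma)}.$$
Power means with exponent zero are read as geometric means.

### 3.1. The Multisector Economy

There are $n\ge1$ goods, with stocks $y\in(0,\infty)^n$. The planner assigns $X_{ij}>0$ units of good $j$ to sector $i$. With $k_j=\sum_iX_{ij}$, consumption is $c=y-k\gg0$ and next period's stocks are
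$$f_i(X,z')=\lambda_i(z')\prod_jX_{ij}^{a_{ij}}+(1-\delta_i)k_i .$$
Here $\lambda_i>0$ and $\delta_i\in(0,1]$. The matrix $A=(a_{ij})$ has positive entries and row sums below one. One minus a row sum is the labor share of that sector, and labor is supplied inelastically. The consumption index is $C(c)=\prod_jc_j^{\theta_j}$, where $\theta\gg0$ sums to one. The Bellman equation is
$$v(y,z)=\sup_X\Big\{(1-\beta_z)C(y-k)^{1-\sigma}+\beta_z\big[R_zv(f(X,\cdot),\cdot)\big]^{1-\sigma}\Big\}^{1/(1-\sigma)}, \tag{2}$$
where $\beta_z\in(0,1)$ and $1/\sigma>0$ is the EIS.

We call any positive solution of (2) that is concave in $y$ a *value function*. Our negative results hold for all of them, so uniqueness plays no role. At least one exists. Indeed, the Bellman operator preserves order and concavity and commutes with increasing limits. It maps $\frac12\min(y_1,\dots,y_n,\varepsilon)$ up when $\varepsilon$ is small, and maps $\max(y_1,\dots,y_n,K)$ down when $K$ is large. Iterating from the first function gives a value function.

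**Example 3.1 (Long–Plosser).** Let $\sigma=1$, $\delta_i=1$ and $\beta_z=\beta$. Then preferences are multiplicative Kreps–Porteus, and (2) is solved by
$$v(y,z)=e^{K_z}\prod_iy_i^{\nu_i},\qquad \nu^\top=(1-\beta)\theta^\top(I-\beta A)^{-1},$$
where $(K_z)$ is the fixed point of a contraction on $\mathbb R^{\mathsf Z}$.

### 3.2. The One-Sector Economy with Labor Supply

The second model has Bellman equation
$$V(k,z)=\sup_{k',\,l}\big\{\ln c+\chi\ln(1-l)+\beta\,\mathcal R_zV(k',\cdot)\big\},\qquad c=\lambda(z)k^\alpha l^{1-\alpha}+(1-\delta)k-k', \tag{3}$$
where $c,k'>0$ and $l\in(0,1)$. Here $\alpha,\beta\in(0,1)$, $\delta\in(0,1]$, $\lambda>0$ and $\chi\ge0$, with $l=1$ if $\chi=0$. We set $\mathcal R_zg=\ln R_z(e^g)$ and take $\gamma\ge1$.

When $\gamma=1$, this is the model of King, Plosser and Rebelo (1988) with logarithmic utility and finite-state productivity. When $\gamma>1$, preferences are risk-sensitive, as in Tallarini (2000).

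A *value function* is now a real-valued solution that is concave and nondecreasing in $k$.

**Example 3.2.** If $\delta=1$, then (3) is solved by
$$V^0(k,z)=\nu\ln k+K_z,\qquad \nu=\alpha/(1-\alpha\beta),$$
for suitable constants $K_z$. If $\delta<1$, iterating from $V^0$ gives an increasing, locally bounded sequence whose limit is a value function.

## 4. Closed Forms and Isomorphisms

### 4.1. Non-Unit Elasticity of Substitution

For the multisector economy we consider two cases.

> **(S)** Either $\sigma>1$; or $\sigma<1$, every $\delta_i$ equals one, and the rows of $A$ have a common sum.

Let $b=\sigma-1$ and $a=A\mathbf 1$. Define a linear form $\tau$ and a matrix $G$ by
$$\tau(x)=\frac{b\,\theta^\top(I-A)x}{1+b\,\theta^\top a},\qquad Gx=Ax+\tau(x)\,a . \tag{4}$$
In the region that we study, $G$ is the limiting law of motion of $x=\ln y$.

**Lemma 4.1.** *Under (S), $G$ has spectral radius below one. It has an eigenvalue $\kappa\in(0,1)$ with an eigenvector $p$ such that $\tau(p)=1$. Here $p\gg0$ if $\sigma>1$, and $p$ is a negative multiple of $\mathbf 1$ if $\sigma<1$. If $A$, $\theta$ and $\sigma$ are rational, then $\kappa$ is not an algebraic integer.*

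Set $\omega_i=1+(1-\kappa)p_i$. We can now state the first main result.

**Theorem 4.2.** *Suppose that (S) holds and that*

1. *$\kappa$ is not an algebraic integer, and*
2. *if $\delta_i<1$, then $\omega_i\ne\kappa+\kappa^2+\dots+\kappa^m$ for all $m\ge1$.*

*Then no value function of the multisector economy (2) has a closed form.*

Condition 1 holds for all rational elasticities, and condition 2 is empty under full depreciation. Neither involves $Q$, $\lambda$, $\beta_z$ or $\gamma$.

To see the idea, follow the ray $\ln y=-tp$ as $t\to\infty$. Consumption $j$ periods ahead contributes to $v^{1-\sigma}$ a term of size $C(y)^{(1-\sigma)\kappa^j}$. These exponents are distinct and converge. The two conditions ensure that other terms cannot cancel all but finitely many of them. The proof is in Appendix B.

### 4.2. Durable Capital

The next result gives an exact characterization for the second model.

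**Theorem 4.3.** *Suppose that $Q$ is invertible and that $1/\alpha$ is not an algebraic integer. Then the one-sector economy (3) has a value function in closed form if and only if $\delta=1$.*

For rational $\alpha$, the restriction says only that $\alpha\notin\{1/2,1/3,1/4,\dots\}$.

A simple series shows what is involved. To first order in $1-\delta$, and ignoring shocks, the gain from durability resembles $\sum_{j\ge0}\beta^je^{-\alpha^jt}$, where $t$ is proportional to $-\ln k$. Following Hardy (1907), write this as
$$\sum_{j\in\mathbb Z}\beta^je^{-\alpha^jt}-\sum_{j\ge1}\beta^{-j}e^{-\alpha^{-j}t}.$$
The first sum is self-similar and decays like a power of $t$. The second is exponentially small, and its exponents generate a group that is not finitely generated. Appendix C carries out such a separation for the nonlinear stochastic equation (3), at every $\delta<1$.

### 4.3. Isomorphic Programs

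Lemma 2.1 extends both theorems to whole isomorphism classes.

**Corollary 4.4.** *Let $v$ be a value function of a model covered by Theorem 4.2, or by Theorem 4.3 with $\delta<1$. If $F$ is explicit and $F\hat v=v$, then $\hat v$ has no closed form. In particular, no explicit isomorphism or anti-isomorphism carries the Long–Plosser solution, or the solution of a linear-quadratic problem, to $v$.*

**Remark 4.1.** With one sector, the proofs use the closed form only near one endpoint of $(0,\infty)$. They therefore also exclude formulas with finitely many DA pieces.

## 5. Applications

### 5.1. Long–Plosser with Epstein–Zin Preferences

Take full depreciation, a constant discount factor, equal labor shares, and rational $A$, $\theta$ and $\sigma$. By Example 3.1 and Theorem 4.2, a closed form exists if and only if $\sigma=1$. The multiplicative Kreps–Porteus preferences are thus the only solvable members of this Epstein–Zin family, for any number of sectors and any finite shock process.

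Equal labor shares are not needed when $\sigma>1$. For example, Stachurski and Zhang (2026) use
$$A=\begin{pmatrix}0.2&0.7\\0.6&0.1\end{pmatrix}\quad\text{and}\quad A=\begin{pmatrix}0.1&0.7\\0.3&0.1\end{pmatrix}.$$
With either matrix and rational weights $\theta$, the closed form is lost at every rational $\sigma>1$.

### 5.2. Calibrated One-Sector Models

If $n=1$ and $A=(\alpha)$, then
$$\kappa=\frac{\alpha\sigma}{1-\alpha+\alpha\sigma}\qquad\text{and}\qquad\omega_1=\frac{\sigma}{\sigma-1}.$$
For $1<\sigma\le1/\alpha$ we have $\omega_1\ge\kappa/(1-\kappa)$, so condition 2 of Theorem 4.2 holds. Hence the stochastic growth model with $\alpha=1/3$ and $\sigma=2$ has no closed form, whatever the values of $\beta_z$, $\delta$, $\gamma$ and $Q$.

Now consider (3) with $\alpha=0.36$ and $\delta=0.025$. Discretize productivity by the method of Rouwenhorst (1995), with autocorrelation $\varrho\neq0$. The eigenvalues of $Q$ are powers of $\varrho$, so Theorem 4.3 applies and there is no closed form.

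### 5.3. Curvature and Approximation

In the Long–Plosser model, explicit changes of the state and of the utility scale make the value function multilinear, so that multilinear interpolation is exact. By Corollary 4.4, no explicit change of coordinates with an explicit inverse turns the value functions above into polynomials, rational functions, or finite tanh networks. Such transformations can still reduce approximation error, but they cannot make any of these representations exact.

## 6. Conclusion

We proved that two standard families of stochastic growth models have no closed-form solution in any explicit system of coordinates, under arithmetic conditions on their elasticities.

Several cases are not settled here. Theorem 4.2 does not cover $\sigma<1$ with durable goods or unequal labor shares. Theorem 4.3 does not cover singular $Q$, the values of $\alpha$ that it excludes, several sectors, or time preference shocks. Both theorems require finitely many shock states. We leave these cases for future work.

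## Appendix A. Exponential Sums

This appendix collects three lemmas. The first is an asymptotic version of a theorem of Grigoriev and Singer (1991) on formal series. Its proof adapts an argument of Kaplansky (1942). For a function or series $\phi$, we write $\boldsymbol\phi=(\phi,\phi',\dots,\phi^{(r)})$.

**Lemma A.1.** *Let $s_0<s_1<\cdots$ converge to $s^*<\infty$, let $a_i\ne0$, and put $\phi_n=\sum_{i<n}a_ie^{-s_it}$. Let $\phi$ be smooth, with $\phi^{(j)}-\phi_n^{(j)}=O(e^{-s_nt})$ as $t\to\infty$ for all $n$ and $j$. Then $\phi$ is not DA.*

*Proof.* Call a polynomial $P$ *stable* if there are $c\ne0$, $\nu\in\mathbb R$, $g>0$ and $s<s^*$ such that
$$P(\boldsymbol\phi+\eta)=ce^{-\nu t}+O(e^{-(\nu+g)t})$$
for every $\mathbb R^{r+1}$-valued function $\eta=O(e^{-st})$. It suffices to show that every nonzero $P$ is stable. We use induction on the degree, constants being trivial.

The nonzero partial derivatives of a nonconstant $P$ are stable by hypothesis. So there are $\mathbf c\ne0$, $\nu$, $g>0$ and $s<s^*$ with
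$$\nabla P(\boldsymbol\phi+\eta)=e^{-\nu t}\mathbf c+O(e^{-(\nu+g)t})\quad\text{for all }\eta=O(e^{-st}).$$
Let $\pi(s)=\sum_jc_j(-s)^j$, a nonzero polynomial. Fix $m$ with $s_m\ge s$ and $s_m+g>s^*$. For $n>m$ and $\eta=O(e^{-s_nt})$, the mean value theorem gives
$$P(\boldsymbol\phi+\eta)=P(\boldsymbol\phi_m)+\sum_{m\le i<n}a_i\pi(s_i)e^{-(\nu+s_i)t}+O(e^{-(\nu+s_n)t}).$$
Since $P(\boldsymbol\phi_m)$ is a finite exponential sum, there is an $i\ge m$ such that $\pi(s_i)\ne0$ and $\nu+s_i$ is not one of its exponents. Take $n=i+1$. The explicit terms then form a nonzero exponential sum whose least exponent is below $\nu+s_n$. Hence $P$ is stable. ∎

By a *Dirichlet series* we mean a formal sum $\sum a_ie^{-s_it}$ with $a_i\ne0$ and positive increasing exponents, only finitely many of which lie below any bound.

**Lemma A.2** (Ostrowski 1920). *If a Dirichlet series $\phi$ formally satisfies $P(\boldsymbol\phi)=0$ with $P\ne0$, then its exponents lie in a finitely generated subgroup of $\mathbb R$.*

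*Proof.* Assume the series is infinite and take $P$ of least degree. Then $\nabla P(\boldsymbol\phi)\neq0$. Let $e^{-\nu t}\mathbf c$ be its leading term, and define $\pi$ and $\phi_n$ as above. If $s_n>\nu$, Taylor expansion at $\boldsymbol\phi$ gives
$$P(\boldsymbol\phi_n)=-a_n\pi(s_n)e^{-(\nu+s_n)t}+\text{terms with larger exponents}.$$
For all large $n$, therefore, $\nu+s_n$ is an integer combination of $s_0,\dots,s_{n-1}$. ∎

For the last lemma, let $w_n\in\mathbb C^d$ have coordinates of the form $n^j\mu^n$ with $0<|\mu|<1$. Assume that $n^{j-1}\mu^n$ is a coordinate whenever $n^j\mu^n$ is and $j\ge1$. Then $w_{n+1}=\Lambda w_n$ for a matrix $\Lambda$, and we use a norm in which $\|\Lambda\|<1$.

The *weight* of a monomial in $w$ is the product of the numbers $|\mu|$ attached to its factors. For $\Pi$ holomorphic near $0$ and $q\in(0,1)$, let $\Pi_{>q}$ be the polynomial formed by the Taylor monomials of $\Pi$ with weight above $q$.

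**Lemma A.3.**

1. *For each $q'>q$, we have $(\Pi-\Pi_{>q})(\Lambda^mw)=O(q'^m\|w\|)$, uniformly for $w$ near $0$.*
2. *If $\Pi(w_n)=O(q^n)$, then $\Pi_{>q}(w_n)=0$ for all $n$.*
3. *If $\Pi(w_n)=O(q^n)$ for every $q>0$, then $\Pi(w_n)=0$ for all large $n$, and $\Pi(0)=0$.*

*Proof.* Choose $N$ with $\|\Lambda\|^N\le q$. Then $\Pi-\Pi_{>q}$ is a finite sum of monomials of weight at most $q$, plus $O(\|w\|^N)$. This gives 1.

In case 2, $\Pi_{>q}(w_n)$ is a finite combination of sequences $n^j\mu^n$ with $|\mu|>q$. By 1 it is $O(q'^n)$ for every $q'>q$, so it vanishes. For 3, let $q\to0$ and use absolute convergence of the Taylor series. ∎

We also use a standard fact from valuation theory. If a real number is not an algebraic integer, then $\mathbb R$ has a non-archimedean absolute value $|\cdot|_*$ under which that number has absolute value above one. We call $|s|_*$ the *size* of $s$. The size of a sum is at most the largest size of its terms. In particular, sizes are bounded on a finitely generated group.

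## Appendix B. Proofs for the Multisector Economy

### B.1. Proof of Lemma 4.1

From (4) we have
$$\tau(x)=b\,\theta^\top(x-Gx). \tag{5}$$

Let $\sigma>1$, and let $|\zeta|$ exceed the spectral radius $\rho(A)$. By (4) and (5), $\zeta$ is an eigenvalue of $G$ if and only if
$$b(1-\zeta)\,\theta^\top(\zeta I-A)^{-1}a=1. \tag{6}$$
In that case $p=(\zeta I-A)^{-1}a$ is an eigenvector with $\tau(p)=1$. On $(\rho(A),1)$ the left side of (6) decreases from $\infty$ to $0$. This gives $\kappa$, and $p\gg0$.

The numbers $m_j=\theta^\top A^j\mathbf 1$ decrease to zero, and the left side of (6) equals
$$b\Big(-m_1+\sum_{j\ge1}(m_j-m_{j+1})\zeta^{-j}\Big).$$
Its real part is nonpositive when $|\zeta|\ge1$. Hence $\rho(G)<1$.

Let $\sigma<1$ and $a=\alpha\mathbf 1$. Then $G\mathbf 1=\kappa\mathbf 1$ with $\kappa=\alpha(1+b)/(1+\alpha b)\in(0,1)$, and $\tau(\mathbf 1)<0$. On $\mathbb R^n/\mathbb R\mathbf 1$ the maps $G$ and $A$ agree, so again $\rho(G)<1$.

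Finally, if $G$ is rational, every conjugate of $\kappa$ is an eigenvalue of $G$. The product of these conjugates has modulus in $(0,1)$, so $\kappa$ is not an algebraic integer. ∎

### B.2. Rescaling

For the rest of this appendix, suppose that $v$ is a value function with a closed form. In particular, $v$ is smooth. Put
$$x=\ln y,\qquad u=e^{\tau(x)},\qquad r_i=(1-\delta_i)\exp\big(x_i+\tau(x)-(Gx)_i\big),$$
and define $h$ by
$$v(y,z)^{-b}=(1-\beta_z)\,C(y)^{-b}\,(1+h_z(x)).$$
Write $X_{ij}=u\,y_j\,\Xi_{ij}$ and $\Xi_{\bullet j}=\sum_i\Xi_{ij}$. Then $\ln f(X,z')=Gx+\eta_{z'}$, where
$$e^{\eta_{z',i}}=\lambda_i(z')\prod_j\Xi_{ij}^{a_{ij}}+r_i\,\Xi_{\bullet i}.$$
Let $M_zg=(R_zg^{-1/b})^{-b}$, which is again a power mean. By (5), equation (2) becomes $h_z(x)=u\operatorname{opt}_\Xi J_z$, where
$$J_z=\frac{C(\mathbf 1-u\Xi_\bullet)^{-b}-1}{u}+\frac{\beta_z}{1-\beta_z}M_z\Big[(1-\beta_{z'})\,e^{-b\theta^\top\eta_{z'}}\big(1+h_{z'}(Gx+\eta_{z'})\big)\Big]. \tag{7}$$
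If $b>0$, then $J_z$ is convex in $\Xi$ and "opt" means inf. If $b<0$, then $J_z$ is concave and "opt" means sup.

The first term of (7) is analytic at $u=0$. Setting $u$, $r$ and $h$ to zero gives
$$J_z^0=b\sum_{i,j}\theta_j\Xi_{ij}+W^0,\qquad W^0=\text{const}\cdot\prod_{i,j}\Xi_{ij}^{-b\theta_ia_{ij}},$$
with a positive constant. This function has a definite Hessian. Its unique critical point $\Xi^z$ solves $\theta_j\Xi_{ij}=\theta_ia_{ij}W^0$, and its value there is $(1+b\,\theta^\top a)W^0>0$.

Choose a seminorm $N$ with kernel $\mathbb Rp$ in which $G$ is a strict contraction. A *tube* is a set $\{x:N(x)\le K,\ \tau(x)\le0\}$. All estimates below are uniform on a tube as $\tau(x)\to-\infty$. On a tube, $x=\tau(x)p+O(1)$. Hence
$$\tau(Gx)=\kappa\tau(x)+O(1),\qquad r_i\asymp u^{\omega_i}\to0\ \text{ when }\delta_i<1.$$

We use the following principle twice.

> **(D)** Fix $c$ and let $K$ be large. Let $\phi\ge0$ be continuous on the tube. Suppose that $\phi(x)\le O(u)(1+\phi(Gx+\eta))$, where $\eta$ may depend on $x$ and $\|\eta\|\le c$. Then $\phi=O(u)$.

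Indeed, when $\tau(x)$ is very negative, $Gx+\eta$ lies in the tube, $\tau(Gx+\eta)\ge\tau(x)+1$, and the factor $O(u)$ is below $1/2$. Induction over unit intervals of $\tau$, starting from a compact part of the tube, shows that $\phi$ is bounded. The inequality then gives $\phi=O(u)$.

### B.3. Estimates

Let $\mathcal O(s)$ denote the smooth functions on a tube that are $O(u^s)$ together with each of their derivatives.

**Lemma B.1.** *On every tube, $h\in\mathcal O(1)$.*

*Proof.* *Values.* Clearly $h\ge0$. If $b>0$, take $\Xi_{ij}=1$ in (7) and apply (D) to $\max_zh_z$. This gives $h\to0$. If $b<0$, then $C(y)\asymp\|y\|\to\infty$ on a tube, while $\|f\|=O(\|y\|^\alpha)$. A concave function grows at most linearly, so again $h\to0$.

Since this holds on every tube, $J_z\to J_z^0$ locally uniformly in $\Xi$. By convexity or concavity, the optimum is eventually attained and the optimizer tends to $\Xi^z$. Thus $h=O(u)$.

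*First and second derivatives.* Fix $x$, freeze $u$ and $r$, and let the stocks be $y_jY_j$ with $Y$ near $\mathbf 1$. Up to the factor $(1-\beta_z)C(y)^{-b}$, the function $v^{-b}$ equals
$$\operatorname{opt}_\Xi\big\{C(Y-u\Xi_\bullet)^{-b}+uW(\Xi)\big\}, \tag{8}$$
where $W$ is the second term of (7). By the envelope theorem, the gradient of (8) at $Y=\mathbf 1$ differs from that of $C^{-b}$ by $O(u)$. Hence $Dh=O(u)$.

Next, $W=w^{-b}$, where $w$ is a concave nondecreasing function of the numbers $e^{\eta_{z',i}}$. Since $h$ and $Dh$ tend to zero, the partial derivatives of $w$ in these numbers converge. The limits are positive when $Q(z,z')>0$. Each $e^{\eta_{z',i}}$ is concave in $\Xi$, with a Hessian that is negative definite in the $i$th row of $\Xi$. So $D^2_\Xi w\le-cI$ at the optimizer for a fixed $c>0$, and $D^2W$ is definite with bounded inverse.

The objective in (8) has $\Xi$-Hessian $u(D^2W+O(u))$ and mixed derivatives $O(u)$. The Hessian of (8) therefore differs from that of $C^{-b}$ by $O(u)$. Hence $D^2h=O(u)$.

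*Higher derivatives.* Let $H=(h,Dh)$, let $x_{z'}$ be the optimal successor of $x$ in state $z'$, and put $H^+=(H_{z'}(x_{z'}))_{z'}$. The first order condition for (7) is an analytic equation in $(\Xi,u,r,H^+)$. At $(\Xi^z,0,0,0)$ its $\Xi$-derivative is the Hessian of $J_z^0$. Solving for $\Xi$ and using the envelope theorem, we obtain
$$x_{z'}=Gx+E_{zz'}(u,r,H^+),\qquad H_z(x)=u\,\Psi_z(u,r,H^+), \tag{9}$$
with $E$ and $\Psi$ analytic near $0$.

Since $DH\to0$, the maps $x\mapsto x_{z'}$ are smooth with bounded first derivatives. Let $j\ge2$, and suppose that the derivatives of $H$ and $x_{z'}$ of orders $1,\dots,j-1$ are bounded. Differentiating (9) $j$ times gives
$$\|D^jx_{z'}\|=O\big(1+\max_{z''}\|D^jH(x_{z''})\|\big),\qquad \|D^jH(x)\|=O(u)\big(1+\max_{z''}\|D^jH(x_{z''})\|\big).$$
Now (D) completes the induction. ∎

### B.4. The Expansion

For a linear form $\ell$, call $\ell(p)$ the *order* of $e^{\ell(x)}$. An exponential of order $s$ belongs to $\mathcal O(s)$. The orders of $u$, $r_i$ and $e^{\ell(Gx)}$ are $1$, $\omega_i$ and $\kappa\ell(p)$. Let $s^*=1/(1-\kappa)$.

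**Lemma B.2.** *For each $s<s^*$, the function $H$ is a finite sum $\sum_\ell H_\ell e^{\ell(x)}$ of exponentials of positive order, plus an element of $\mathcal O(s)$.*

*Proof.* Lemma B.1 gives the claim for $s=1$. Suppose it holds for $s$, and put $\Delta_{z'}=x_{z'}-Gx$. Then
$$H_{z'}(x_{z'})=\sum_\ell H_{\ell,z'}\,e^{\ell(\Delta_{z'})}\,e^{\ell(Gx)}+\mathcal O(\kappa s).$$
Substitute this into (9). By the implicit function theorem, $\Delta$ and $H_z/u$ are analytic functions of $u$, the $r_i$, the $e^{\ell(Gx)}$ and the remainder. Taylor expansion gives the claim for $1+\kappa s$. The iterates of $s\mapsto1+\kappa s$ increase to $s^*$. ∎

Let $h^s_z(x)$ be the sum of the terms of order $s$ in the expansion of $h_z$. It is uniquely determined, since $h^s(x+tp)=e^{st}h^s(x)$. Say that $s$ *occurs* if $h^s\not\equiv0$.

The last proof computes $h_z/u$ from a power series in the *variables* $u$, $r_i$ (for $\delta_i<1$) and $e^{\ell(Gx)}$, where $\ell$ runs over the forms appearing in $h$. The envelope theorem applied to (7) gives three facts about this series.

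- Its constant term is positive.
- The coefficient of $r_i$ is negative. (Recall that $b>0$ if some $\delta_i<1$.)
- Its part that is linear in the $e^{\ell(Gx)}$ with $\ell(p)=s$ is
$$\sum_{z'}m_{zz'}\,h^s_{z'}\big(Gx+E_{zz'}(0)\big), \tag{10}$$
where $m$ is a nonnegative matrix with no zero row.

### B.5. Proof of Theorem 4.2

Choose a non-archimedean absolute value with $|\kappa|_*>1$. Call $s<s^*$ *leading* if

- $|s|_*\ge1$, and every smaller order that occurs has smaller size; and
- either $h^s_z(x)<0$ for all $(x,z)$, or $h^s_z(x)>0$ for all $(x,z)$ and $s=1+\kappa+\dots+\kappa^m$ for some $m\ge0$.

The order $1$ is leading. Let $s$ be leading, and let $\hat s$ be the least element of
$$\{\kappa s\}\cup\{\omega_i:\delta_i<1,\ |\omega_i|_*\ge|\kappa s|_*\}.$$
We claim that $1+\hat s$ is leading.

The order of $u$ has size below $|\kappa s|_*\le|\hat s|_*$. So does the order of every variable whose order is below $\hat s$. Hence so does the order of any product of such variables. It follows that every monomial of order below $\hat s$ has an order of smaller size than $\hat s$. It also follows that the monomials of order $\hat s$ are linear.

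Thus $h_z^{1+\hat s}/u$ consists of negative multiples of those $r_i$ with $\omega_i=\hat s$, together with (10) if $\hat s=\kappa s$. These terms can have opposite signs only if $h^s>0$ and $\omega_i=\kappa s=\kappa+\dots+\kappa^{m+1}$. Condition 2 excludes this. Since $|1+\hat s|_*=|\hat s|_*>|s|_*$ and $1+\hat s\le1+\kappa s<s^*$, the claim follows.

There are therefore infinitely many leading orders. Fix $z$ and let $\phi(t)=h_z(-tp)$. Its expansion $\sum_sh^s_z(0)e^{-st}$ has infinitely many nonzero terms. By Lemma B.2, their exponents increase to $s^*$ and the hypotheses of Lemma A.1 hold. So $\phi$ is not DA. But $\phi$ is obtained from $v(\cdot,z)$ by arithmetic and composition with DA functions, a contradiction. ∎

## Appendix C. Proof of Theorem 4.3

Example 3.2 settles $\delta=1$. Suppose that $\delta<1$ and that $V$ is a value function with a closed form.

### C.1. Rescaling

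Put
$$t=-\ln k,\qquad s_j=(1-\alpha)\alpha^{-j},\qquad u_j(t)=e^{-s_jt},\qquad h_z(t)=V(k,z)-V^0(k,z).$$
Write $-\ln k'=\alpha t+\xi$. Then (3) becomes
$$h_z(t)=\sup_\xi\big\{J_z(\xi,u_0(t))+B_z(h(\alpha t+\xi))\big\}, \tag{11}$$
where $B_z(h)=\beta\mathcal R_z(K+h)-\beta\mathcal R_zK$ and
$$J_z(\xi,u)=\sup_l\big\{\ln(\lambda(z)l^{1-\alpha}+(1-\delta)u-e^{-\xi})+\chi\ln(1-l)\big\}-\beta\nu\xi+\beta\mathcal R_zK-K_z .$$

We have $B(0)=0$, and $DB$ is always $\beta$ times a stochastic matrix. The matrix $L=DB(0)$ is invertible, because it is obtained from $Q$ by rescaling rows and columns.

The function $J_z(\cdot,0)$ has maximum zero. With $\mu=\beta\nu$, its unique maximizer $\xi_z$ and the corresponding labor supply satisfy
$$e^{-\xi_z}=\frac{\mu}{1+\mu}\lambda(z)l^{1-\alpha},\qquad l=\frac{(1-\alpha)(1+\mu)}{(1-\alpha)(1+\mu)+\chi}.$$
Near $(\xi_z,0)$ the function $J_z$ is analytic, and $\partial_uJ_z>0$. Let $j=-\partial_\xi^2J_z(\xi_z,0)$. Since $1/j=-d\xi_z/d\mu$,
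$$0<\beta\nu/j=1-\alpha\beta+\alpha\beta(1-\alpha)(1-l)<1-\alpha^2\beta . \tag{12}$$

**Lemma C.1.** *As $t\to\infty$, the functions $h$, $h'$ and $h''$ tend to zero, and the maximizer in (11) tends to $\xi_z$.*

*Proof.* Taking $\xi=\xi_z$ gives $h_z(t)\ge\beta\min h(\alpha t+\xi_z)$. For $k\le1$, both $c$ and $k'$ are at most $\bar\lambda k^\alpha$, where $\bar\lambda=1+\max\lambda$. Since $V$ is nondecreasing,
$$h_z(t)\le\text{const}+\beta\max h(\alpha t-\ln\bar\lambda).$$
So $h$ is bounded on $[0,\infty)$. Now (11) gives $\limsup\|h\|\le\beta\limsup\|h\|$ in the maximum norm, and hence $h\to0$. Concavity in $k$ and in $k'$ then gives $h'\to0$ and convergence of the maximizer.

Concavity of $V$ also gives $h_z''\le\nu+o(1)$. Let $t'$ be the optimal successor of $t$, and put $m=(B_z\circ h)''(t')$. Then
$$m\le\beta\nu+o(1)\qquad\text{and}\qquad|m|\le\beta\|h''(t')\|+o(1).$$
By (12) the maximum in (11) is uniformly nondegenerate. Differentiating (11) twice gives
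$$h_z''(t)=\frac{\alpha^2m}{1-m/j}+o(1).$$
The right side is bounded. Moreover,
$$\limsup\|h''\|\le\frac{\alpha^2\beta}{1-\beta\nu/j}\limsup\|h''\|,$$
and the factor is below one by (12). ∎

### C.2. Two Recursions

Let $H_z=(h_z,h_z')$ and $H=(H_z)_z$. Let $t'=\alpha t+\xi$ be the optimal successor of $t$ in state $z$, and put $g_z=B_z\circ h$. For large $t$, the first order and envelope conditions are
$$\partial_\xi J_z+g_z'(t')=0,\qquad h_z(t)=J_z+g_z(t'),\qquad h_z'(t)=\alpha g_z'(t')-s_0u_0\,\partial_uJ_z . \tag{13}$$
Solving the first equation for $\xi$ gives
$$t_z=\alpha t+E_z\big(u_0(t),H(t_z)\big),\qquad H_z(t)=\Psi_z\big(u_0(t),H(t_z)\big). \tag{14}$$
Here $E$ and $\Psi$ are analytic near $0$, with $E_z(0)=\xi_z$ and $\Psi(0)=0$. Also, $D_H\Psi(0)=\mathbf L:=\operatorname{diag}(L,\alpha L)$, which has norm $\beta$.

We can also solve (13) in the other direction. Every large $t'$ is a successor in each state $z$, and $u_0(t)=u_1(t')e^{s_1\xi}$. So (13) determines $\xi$, $g_z(t')$ and $g_z'(t')$ as analytic functions of $u_1(t')$ and $H_z(t)$. Because $L$ is invertible, the numbers $g_z(t')$ and $g_z'(t')$ for all $z$ determine $H(t')$. Renaming $t'$ as $t$, we obtain
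$$t_z=t/\alpha+\hat E_z\big(u_1(t),H_z(t_z)\big),\qquad H(t)=\hat\Psi\big(u_1(t),(H_z(t_z))_z\big). \tag{15}$$
The maps $\hat E$ and $\hat\Psi$ are analytic near $0$, and
$$\hat\Psi(0)=0,\qquad D_H\hat\Psi(0)=\mathbf L^{-1},\qquad\partial_u\hat\Psi(0)\ne0. \tag{16}$$
The last property holds because $\partial_uJ_z>0$.

Write (15) as $H=\mathcal UH$, and let $\mathcal U_0$ be the same operator with $u_1$ replaced by zero. Suppose that $g$ is holomorphic and small on the unit discs centered at the points $t/\alpha+\hat E_z(0)$, and that $u_1(t)$ is small. By Cauchy's estimate and the contraction principle, $(\mathcal Ug)(t)$ is then well defined and holomorphic in $t$ and in any holomorphic parameters. It is Lipschitz in $u_1$ and in $g$ (for the supremum norm on those discs), with a fixed constant $\Gamma\ge1$.

### C.3. Complex Extension

Fix $\beta'$ with $\max(\alpha,\beta)<\beta'<1$.

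**Lemma C.2.** *There is a $t_1>3$ such that the functions $H^{(n)}(x):=H(\alpha^{-n}x)$ extend holomorphically to $|x-t_1|<2$ and are $O(\beta'^n)$ there.*

*Proof.* Fix a small $\varepsilon$. By Lemma C.1, we have $\|H\|,\|H'\|<\varepsilon$ and $u_0<\varepsilon^2$ for all large real $t$.

Suppose that $H$ is holomorphic with $\|H\|,\|H'\|\le\varepsilon$ on the rectangles
$$|\operatorname{Re}(t'-\alpha t)-\xi_z|\le1,\qquad|\operatorname{Im}t'|\le\eta,$$
and that $|\operatorname{Im}t|\le\eta/\sqrt\alpha$. The function $E_z(u_0(t),H(t'))$ is real at real points and has derivatives $O(\varepsilon)$. So $t'\mapsto\alpha t+E_z$ is a contraction of the corresponding rectangle into itself. Equation (14) then extends $H$ holomorphically to $t$. The same bounds hold there, since $\|\mathbf L\|<1$.

As $H$ is real analytic, the bounds hold on a thin rectangle around any long compact interval far to the right. Repeating the step above extends $H$ to a half-strip. Each further application widens the half-strip by the factor $1/\sqrt\alpha$, at the cost of moving its left end. Hence, for every $c$, the function $H$ is holomorphic and bounded by $\varepsilon$ on $|t-t_1|<2+c$, provided $t_1$ is large.

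Take $c=(2+\max|\xi_z|)/(1-\alpha)$, and let $\Delta_n$ be the disc $|t-\alpha^{-n}t_1|<2\alpha^{-n}+c$. If $t\in\Delta_{n+1}$, the disc of radius $2$ around $\alpha t+\xi_z$ lies in $\Delta_n$. So (14) extends $H$ from $\Delta_n$ to $\Delta_{n+1}$, with
$$\sup_{\Delta_{n+1}}\|H\|\le\beta'\sup_{\Delta_n}\|H\|+O\big(\sup_{\Delta_{n+1}}|u_0|\big).$$
The last term is small and decays faster than any geometric sequence. ∎

### C.4. The Slow Part

We now show that $H^{(n)}$ is a convergent series up to an extremely small error. Below, $w_n$ and $\Lambda$ are as in Lemma A.3, and the first coordinate $w^1_n$ is $\alpha^n$.

**Lemma C.3.** *There are such a sequence $w_n$, a constant $c>0$, and a function $S(w,x)$, holomorphic for $w$ near $0$ and $|x-t_1|\le1/2$, such that $S(0,x)=0$ and*
$$H^{(n)}(x)=S(w_n,x)+O\big(\exp(-c\alpha^{-n})\big).$$

*Proof.* *Step 1: an asymptotic expansion.* Call a finite sum of terms $n^j\mu^n\phi(x)$, with $0<|\mu|<1$ and $\phi$ holomorphic, an *exponential polynomial*. We claim that, for every $q>0$, the sequence $H^{(n)}$ is an exponential polynomial plus $O(q^n)$ on $|x-t_1|\le3/2$.

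Up to an error smaller than every geometric sequence, (14) reads
$$H_z^{(n+1)}(x)=\Psi_z\big(0,H^{(n)}(x_z)\big),\qquad x_z=x+\alpha^nE_z\big(0,H^{(n)}(x_z)\big).$$
Hence $H^{(n+1)}=\mathbf LH^{(n)}+\mathcal N_n$. By Taylor's theorem, $\mathcal N_n$ is, to any geometric accuracy, a polynomial in $\alpha^n$, $H^{(n)}$ and the derivatives of $H^{(n)}$, with all terms of degree at least two.

Suppose $H^{(n)}$ is an exponential polynomial plus $O(q^n)$ on some disc, where $q\le\beta'$. On any smaller disc, $\mathcal N_n$ is then an exponential polynomial plus $O((q\beta')^n)$. Solve the linear recursion by variation of constants. Sum the remainder from infinity on the generalized eigenspaces of $\mathbf L$ with modulus above $q\beta'$, and from the start on the others. This shows that $H^{(n)}$ is an exponential polynomial plus $O((q\sqrt{\beta'})^n)$. Starting from Lemma C.2 and repeating proves the claim.

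*Step 2: an exact solution of the limiting equation.* Fix $q<1/(2\Gamma)$. By Step 1, $H^{(n)}=g_0(w_n,\cdot)+O(q^n)$ for some $w_n$ and some $g_0$ that is linear in $w$.

In the scaled variable, $\mathcal U_0$ becomes the operator
$$(\mathbb Ug)(w,x)=\hat\Psi\big(0,(Y_z)_z\big),\qquad Y_z=g_z(\Lambda w,\,x+\alpha w^1\zeta_z),\qquad\zeta_z=\hat E_z(0,Y_z).$$
Let $c_1=(1+\max|\hat E_z(0)|)/(1-\alpha)$. Then $\mathbb U$ acts on small holomorphic functions on the domain
$$\|w\|<\varepsilon_1,\qquad|x-t_1|<1-c_1|w^1|.$$
Write $\|g\|_w$ for the supremum over these $x$. We have $\|\mathbb Ug-\mathbb U\tilde g\|_w\le\Gamma\|g-\tilde g\|_{\Lambda w}$.

The residual $\Pi=\mathbb Ug_0-g_0$ is holomorphic and bounded for small $w$ and $|x-t_1|<1$. By (15), $\Pi(w_n,x)=O(q^n)$. So $\Pi_{>q}(w_n,x)=0$, by Lemma A.3.

Define $g_{m+1}=\mathbb Ug_m-\Pi_{>q}$. By the same lemma,
$$\|g_{m+1}-g_m\|_w\le\Gamma^m\,\|\Pi-\Pi_{>q}\|_{\Lambda^mw}=O\big((2q\Gamma)^m\|w\|\big).$$
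If $\varepsilon_1$ is small, the $g_m$ therefore remain small and converge uniformly to a holomorphic $S$ with $S(0,x)=0$. The limit satisfies $S=\mathbb US-\Pi_{>q}$, and hence $S=\mathbb US$ at $w=w_n$ for all large $n$. The same estimate gives $\|S-g_0\|_{w_n}=O((2q)^n)$.

*Step 3: comparison.* Let $d_n=\|H^{(n)}-S\|_{w_n}$. Then $d_n=O((2q)^n)$. Comparing $H=\mathcal UH$ with $S=\mathbb US$ gives
$$d_n\le\Gamma d_{n+1}+\Gamma\exp(-c\alpha^{-n})$$
for some $c>0$. Since $\Gamma^md_{n+m}\to0$ as $m\to\infty$, iteration gives $d_n=O(\exp(-c\alpha^{-n}))$. ∎

### C.5. Removing the Slow Part

The operator $\mathcal U$ also acts on vector-valued Dirichlet series, by formal substitution. If two series agree below the exponent $s$, their images agree below $s/\alpha$. So $\mathcal U^m0$ converges term by term to a Dirichlet series $H^*$ with $H^*=\mathcal UH^*$.

**Lemma C.4.** *Any algebraic differential equation with constant coefficients that is satisfied by a component of $H$ is formally satisfied by the same component of $H^*$.*

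*Proof.* Put $S_0=S$. Define $S_{m+1}(w,x,u_1,\dots,u_{m+1})=\hat\Psi(u_1,(Y_z)_z)$, where
$$Y_z=S_{m,z}\Big(\Lambda w,\ x+\alpha w^1\zeta_z,\ \big(u_{i+1}e^{-s_i\zeta_z}\big)_{i=1}^m\Big),\qquad\zeta_z=\hat E_z(u_1,Y_z).$$
By the implicit function theorem, each $S_m$ is holomorphic for $(w,u)$ near $0$ and $x$ near $t_1$.

This recursion is $\mathcal U$ written in the scaled variable $x=\alpha^nt$. Apply Lemma C.3 at level $n+m$, and then apply (15) $m$ times. For fixed $m$ and $x$ in a disc around $t_1$, we get
$$H(t)=S_m\big(w_n,x,u_1(t),\dots,u_m(t)\big)+O\big(\exp(-c\alpha^{-n-m})\big),\qquad t=\alpha^{-n}x. \tag{17}$$
By Cauchy's estimate we may differentiate (17). On $S_m$, the derivative $d/dt$ acts as
$$w^1\partial_x-\sum_is_iu_i\partial_{u_i}.$$
At $w=0$, the function $S_m$ does not depend on $x$ and equals the series $\mathcal U^m0$.

Let $P$ be the given differential polynomial. Apply it to the relevant component of $S_m$, set $x=t_1$, and expand in $u_1,\dots,u_m$. Collecting monomials with equal exponents gives $\sum_s\Pi_s(w)e^{-st}$, where each $\Pi_s$ is holomorphic near $0$. Since $P$ annihilates the component of $H$, (17) implies
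$$\sum_{s<M}\Pi_s(w_n)\exp(-s\,t_1\alpha^{-n})=O\big(\exp(-Mt_1\alpha^{-n})\big),\qquad M=c\alpha^{-m}/t_1 .$$

The sum is finite. For its least exponent $s$, the sequence $\Pi_s(w_n)$ decays faster than every geometric sequence. By Lemma A.3, it vanishes for large $n$, and $\Pi_s(0)=0$. We can thus delete this term and repeat the argument. So $\Pi_s(0)=0$ for every $s<M$.

In other words, applying $P$ to the component of $\mathcal U^m0$ leaves no term with exponent below $M$. Letting $m\to\infty$ completes the proof. ∎

### C.6. Completing the Proof

Each component of $H$ is DA. By Lemmas C.4 and A.2, the exponents of $H^*$ lie in a finitely generated group. Choose a non-archimedean absolute value with $|1/\alpha|_*>1$. The sizes of the exponents of $H^*$ are then bounded.

We show by induction that, for each $m\ge1$, the exponent $s_m$ occurs in $H^*$ and every smaller exponent has smaller size.

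For $m=1$, equations (15) and (16) show that $s_1$ is the least exponent of $H^*$.

Suppose the claim holds for $m$, and let $\mathbf a\ne0$ be the coefficient of $e^{-s_mt}$. The identity $H^*=\mathcal UH^*$ expresses $H^*$ as a power series in $u_1$ and the variables $e^{-st/\alpha}$, where $s$ runs over the exponents of $H^*$. Every variable with exponent below $s_{m+1}$ has an exponent of size below $|s_{m+1}|_*$, and the same is true of products of such variables. This proves the statement about smaller exponents.

It also shows that $e^{-s_{m+1}t}$ can arise only from the term that is linear in $e^{-s_mt/\alpha}$. By (16), the coefficient of that term is
$$\mathbf L^{-1}\big(e^{-s_m\hat E_z(0)}\mathbf a_z\big)_z\ne0 .$$
This completes the induction. Since $|s_m|_*\to\infty$, we have a contradiction. ∎
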